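\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mydef}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\hit}{hit}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\upharpoonright}
\newcommand{\E}{\mathbb{E}}

\title{\bf Algorithmic Randomness via Context-Free Learning Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a context-free grammar such that an infinite binary sequence is Martin-L\"of random if and only if the grammar generates all but finitely many of its prefixes. The learning function that says NO exactly on the generated strings has a finite expected number of YES answers. If the grammar may depend on the sequence, then it can be taken linear, and the learning function meets Zaffora Blando's stricter criterion of uniform weak detection. This strengthens Lutz and Migunov's characterization of randomness by polynomial-time learning functions. We also prove a lower bound. Among learning functions with a finite expected number of YES answers, those whose NO-set has an unambiguous grammar and those whose YES-set is context-free all fail on one sequence of strong algorithmic dimension zero.
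\end{abstract}

\section{Introduction}

Martin-L\"of \cite{ML} called an infinite binary sequence random if it escapes every effectively null set. Tests built from automata usually give far weaker notions. Finite-state gamblers characterize normality \cite{SS}, as do several kinds of compressors with unbounded memory \cite{BCH}. Null sets recognized by finite automata characterize \emph{disjunctivity}, the property of containing every string \cite{Sta,Mol}. Both properties are enjoyed by some computable sequences.

Learning functions let us hold the criterion of success fixed while the computing device varies. A learning function answers YES or NO on each prefix of a sequence, and so divides the strings into a \emph{YES-set} and a \emph{NO-set}. Building on work of Osherson and Weinstein \cite{OW}, Zaffora Blando \cite{ZB} proved that a sequence is nonrandom exactly when some computable learning function says YES on it infinitely often, subject to the \emph{measure condition} that $n$ or more YES answers have probability at most $2^{-n}$. Lutz and Migunov \cite{LM} extended this approach to algorithmic dimensions. They also showed that polynomial-time learning functions suffice for randomness. Their method postpones each YES until the input is long enough to pay for the computation behind it. It therefore needs a device that can run a Turing machine when given enough padding, and a pushdown automaton cannot do this.

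In this paper we ask how far down the Chomsky hierarchy the characterization survives. We first show that it holds, with the measure condition unchanged, for learning functions whose NO-sets are \emph{linear} context-free languages (Theorem~\ref{linear}). Here the learning function depends on the sequence. Our main theorem (Theorem~\ref{main}) gives a single context-free language $L$ such that
\[
X\text{ is Martin-L\"of random}\iff X\uh n\in L\text{ for all but finitely many }n.
\]
The learning function with NO-set $L$ has a finite expected number of YES answers, which is a weaker requirement than the measure condition. We then show that neither theorem allows the grammar to be unambiguous, or to generate the YES-set instead of the NO-set. One sequence of strong algorithmic dimension zero evades every learning function of either kind whose expected number of YES answers is finite (Theorem~\ref{lower}).

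Our constructions use the linear grammars for invalid computations that go back to Hartmanis \cite{Har} and Baker and Book \cite{BB}.\footnote{Finkel \cite{Fin} showed that context-free $\omega$-languages are topologically as complex as those of Turing machines. His simulations act on specially coded inputs, whereas we have no control over the input.} Rather than perform a computation, the learning function waits until the sequence happens to spell it out. A single grammar must also catch the sequences that never do so, and for this it has to decide when a missing word is overdue. We obtain the necessary exponential deadlines from the fluctuations of random walks. The lower bound uses the balanced splitting of parse trees of Lewis, Stearns, and Hartmanis \cite{LSH}, the theorem of Chomsky and Sch\"utzenberger \cite{CS}, and the familiar method for building highly compressible computably random sequences (see \cite{LL,DH}).

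We leave open whether the single grammar can be linear or can meet the measure condition. We also leave open whether the lower bound for YES-sets holds when the number of YES answers is only assumed finite almost surely.

\section{Preliminaries}

We write $\eps$ for the empty string, $w^R$ for the reversal of $w$, $X\uh n$ for the first $n$ bits of $X$, and $w\sqsubseteq X$ if $w$ is a prefix of $X$. Logarithms have base 2. Probabilities and expectations refer to Lebesgue measure $\lambda$ on $\zo^\infty$, or to the uniform distribution on words of a given length. From now on, ``random'' applied to an individual sequence means Martin-L\"of random.

\begin{mydef}
For $A\subseteq\zo^*$, let $\hit_A(X)$ be the number of prefixes of $X$ in $A$. The \emph{weight} of $A$ is
\[
W(A)=\sum_{w\in A}2^{-|w|}=\E[\hit_A].
\]
\end{mydef}

Note that $W(AB)\le W(A)W(B)$. We use Solovay's form of the definition of randomness, together with the existence of a universal test.

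\begin{theorem}[see \cite{DH}]\label{solovay}
A random sequence has only finitely many prefixes in each computably enumerable (c.e.) set of finite weight. There is a c.e.\ set $S$ of finite weight such that $\hit_S(X)=\infty$ for every nonrandom $X$.
\end{theorem}

A \emph{martingale} is a function $f:\zo^*\to[0,\infty)$ with $2f(x)=f(x0)+f(x1)$. A sequence is \emph{computably random} if every computable martingale is bounded on its prefixes. With $K$ denoting prefix complexity, the \emph{strong algorithmic dimension} satisfies $\Dim(X)=\limsup_n K(X\uh n)/n$ \cite{AHLM}. It equals 1 when $X$ is random.

A context-free grammar is \emph{linear} if no right-hand side contains more than one variable, and \emph{unambiguous} if no word has two parse trees. Regular and deterministic context-free languages have unambiguous grammars. Context-free languages are decidable in polynomial time. They are closed under union, concatenation, star, reversal, substitution, and intersection with regular sets. If $A$ and $B$ are context-free, then so is $\bigcup_k A^kB^k$. Linear languages are closed under union, finite substitution, and concatenation with regular sets. See \cite{HU}.

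\section{Algorithmic randomness via linear grammars}\label{seclin}

\begin{mydef}[\cite{ZB}]
A \emph{learning function} is a map $l:\zo^*\to\{\mathrm{YES},\mathrm{NO}\}$. Let $Y$ be its YES-set. Then $l$ satisfies the \emph{measure condition} if
\[
\lambda(\{Z\mid \hit_Y(Z)\ge n\})\le 2^{-n}\quad\text{for all }n.
\]
It \emph{uniformly weakly detects} that $X$ is patterned if, in addition, $\hit_Y(X)=\infty$.
\end{mydef}

The measure condition implies $W(Y)\le1$.

\begin{theorem}[\cite{ZB}]\label{zb}
A sequence $X$ is random if and only if no computable learning function uniformly weakly detects that $X$ is patterned.
\end{theorem}

We begin by giving each member of a c.e.\ set a certificate.

\begin{lemma}\label{cert}
For every c.e.\ set $S\subseteq\zo^*$ there are a finite alphabet $\Gamma$, containing distinct letters $0,1,\$$, and palindromes $c(\sigma)\in\Gamma^*$ for $\sigma\in S$, such that:
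\begin{enumerate}
\item $c(\sigma)$ begins with $\sigma\$$ and has length at least $2|\sigma|$;
\item $\Gamma^*\setminus\{c(\sigma)\mid\sigma\in S\}$ is linear.
\end{enumerate}
\end{lemma}

\begin{proof}
This is the classical construction \cite{Har,BB}. Take a deterministic one-tape Turing machine that halts exactly on $S$. For $\sigma\in S$, let $C_0,\dots,C_m$ be its successive configurations on input $\sigma$. Let
\[
\eta=\sigma\,\$\,C_0^R\,\$\,C_1\,\$\,C_2^R\,\$\cdots,
\]
ending with the entry for $C_m$, and let $c(\sigma)=\eta\,@\,\eta^R$ for a new letter $@$.

A word fails to be a certificate in one of three ways. It may have the wrong format, which is a regular condition and includes the requirement that the last configuration before the $@$ be halting. It may fail to be a palindrome, which is a linear condition. Or some entry before the $@$ may fail to follow from the preceding entry. Neighboring entries are written in opposite directions, and a finite automaton reading two entries in parallel can check their consistency. So a linear grammar can generate an inconsistent pair from its outer ends inward, together with its regular surroundings.
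\end{proof}

Let $\#$ be a new letter and $\Theta=\Gamma\cup\{\#\}$. By adding unused letters to $\Gamma$, we may assume $|\Theta|=2^t$. Fix any $d\ge t$, and call the elements of $\Delta=\zo^d$ \emph{blocks}. The first $t$ bits of a block $a$ encode a letter $\pi(a)\in\Theta$. Applying $\pi$ block by block gives the \emph{text} of a word in $\Delta^*$ or of an infinite sequence. For $u\in\Theta^*$, let $[u]\subseteq\Delta^*$ be the set of words with text $u$.

\begin{mydef}
A sequence is \emph{rich} if its text contains $\#v\#$ for every $v\in\Gamma^*$.
\end{mydef}

Every disjunctive sequence is rich. Indeed, for $x\in\Delta^*$, each occurrence of $(x0)^d$ contains a copy of $x$ that starts at a block boundary.

\begin{lemma}\label{sim}
For $S$ and $d$ as above, there is a set $\hat S\subseteq\Delta^*$ such that $\zo^*\setminus\hat S$ is linear and $\hit_{\hat S}(X)\le\hit_S(X)$ for all $X$, with equality when $X$ is rich.
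\end{lemma}

\begin{proof}
Put $w\in\Delta^*$ in $\hat S$ if there is a $\sigma\in S$ with $\sigma\sqsubseteq w$ such that $\#c(\sigma)\#$ is a suffix of the text of $w$ and occurs nowhere else in that text.

The prefixes of $X$ in $\hat S$ are those that end with the first occurrence of some $\#c(\sigma)\#$, where $\sigma\in S$ and $\sigma\sqsubseteq X$. Different $\sigma$ give different prefixes. This proves the claims about $\hit_{\hat S}$.

We claim that the complement of $\hat S$ is the union of the following four linear languages.
\begin{enumerate}
\item The strings that do not lie in $\Delta^*[\#v\#]$ for any $v\in\Gamma^*$.
\item The strings in $\Delta^*[\#v\#]$, where $v\in\Gamma^*$ is not a certificate.
\item The words of $\Delta^*$ with text in $\Theta^*\#v\,(\#\cup\#\Theta^*\#)\,v^R\#$ for some $v\in\Gamma^*$.
\item The strings in $\zo^j\,a\,\zo^*\,[\bar a u\#]$, where $j\ge0$, $a\in\zo$, $\bar a=1-a$, and $u\in\zo^j$.
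\end{enumerate}
The first two are disjoint from $\hat S$. A string $w$ outside them lies in $\Delta^*[\#c(\sigma)\#]$ for a unique $\sigma\in S$. Because $c(\sigma)$ is a palindrome, $w$ is in the third language exactly when $\#c(\sigma)\#$ has an earlier occurrence.

The text of $w$ ends in $\$\sigma^R\#$. So if $w$ is in the fourth language, then $j<|\sigma|$ and bit $j+1$ of $w$ differs from bit $j+1$ of $\sigma$. Conversely, such a difference puts $w$ in the fourth language. There is room for the factorization, since $|w|\ge d(2|\sigma|+2)\ge j+1+d(j+2)$.
\end{proof}

\begin{theorem}\label{linear}
A sequence $X$ is random if and only if no learning function with a linear NO-set uniformly weakly detects that $X$ is patterned.
\end{theorem}

\begin{proof}
Such learning functions are computable, so one direction follows from Theorem~\ref{zb}. For the other, let $X$ be nonrandom.

Suppose that $X$ is disjunctive. Let $S$ be the YES-set of a computable learning function that uniformly weakly detects that $X$ is patterned. By Lemma~\ref{sim}, the learning function with YES-set $\hat S$ has a linear NO-set, inherits the measure condition, and says YES infinitely often on $X$.

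Suppose instead that some string $u$ does not occur in $X$. Choose $m$ so that at most half of the strings of length $m$ avoid $u$. Say YES on the strings that avoid $u$ and whose length is a positive multiple of $m$. The NO-set is regular, and $X$ receives infinitely many YES answers. A sequence with $n$ YES answers avoids $u$ in its first $nm$ bits, which has probability at most $2^{-n}$.
\end{proof}

\section{Random walks and context-free clocks}

The second half of the last proof uses a different learning function for each missing string. A single grammar has to notice the absence of a word of any length $k$, while tolerating that absence for a time exponential in $k$. The languages of this section provide such deadlines. In this section and the next, the length of a word in $\Delta^*$ is counted in blocks.

Assume $d\ge t+8$. Define \emph{signs} $s_0,\dots,s_7:\Delta\to\{-1,1\}$ from the last eight bits of a block, one bit for each, and extend them additively to words. For $s\in\{\pm s_0,\dots,\pm s_7\}$, the \emph{$s$-walk} of a word or sequence is $h_0,h_1,\dots$, where $h_i$ is the value of $s$ on the first $i$ blocks. The walk \emph{oscillates} if it is unbounded both above and below. A time $i\ge1$ is \emph{high} if $h_i=\max_{j\le i}h_j$, and \emph{low} if $h_i=\min_{j\le i}h_j$.

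For simple random walk we have $\Pr[h_1,\dots,h_m<0]\ge c_0/\sqrt m$ for a constant $c_0>0$, and
\begin{equation}\label{max}
\Pr\Big[\max_{i\le m}h_i<k\Big]=O(k/\sqrt m)
\end{equation}
(see \cite[Chapter III]{Fel}). Applying the first estimate at time 0 and at each high time gives
\begin{equation}\label{high}
\Pr[\text{there are at least $a$ high times in }[1,m]]\le(1-c_0/\sqrt m)^a .
\end{equation}

\begin{mydef}
A language $A\subseteq\Delta^*$ is \emph{finite along} $X$ if every tail of $X$ that starts at a block boundary has only finitely many prefixes in $A$.
\end{mydef}

This property is preserved by finite unions and by concatenation. A prefix-free language is finite along every sequence. If $A$ is finite along $X$, then $k$ words of $A$ can carry us only a bounded distance along $X$, and so $A^k$ sets a deadline.

Define
\begin{align*}
D_s&=\{w\mid s(w)=1\text{ and }s(u)\le0\text{ for each proper prefix $u$ of }w\},\\
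P_s&=\{w\mid s(u)>0\text{ for each nonempty prefix $u$ of }w\},\\
H_s&=P_s\cup P_{-s}.
\end{align*}
The language $D_s$ is prefix-free. It is generated by the rules $D\to a$ for $s(a)=1$ and $D\to aDD$ for $s(a)=-1$. Since $P_s$ is the reversal of $D_s^*$, the language $H_s$ is context-free. It contains $\eps$, and it is finite along every sequence whose $s$-walk oscillates.

\begin{lemma}\label{logclock}
For uniformly chosen $w\in\Delta^n$ and $k\ge1$,
\[
\Pr[w\notin H_s^k]\le(n+1)(2/3)^{k-1}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. List the high and low times in $[1,n]$, and group them into maximal runs of the same kind. Suppose there are $r$ runs. Cut $w$ at the last time of each run, obtaining $r+1$ pieces.

A piece that starts at the end of a high run contains no further high time. Its walk therefore stays strictly below its starting point, and the piece is in $P_{-s}$. Likewise, a piece that starts at the end of a low run is in $P_s$. The first piece contains times of only one kind, so it too is in $H_s$. Thus $w\in H_s^{r+1}$.

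Each change of run is a crossing from one end of the interval visited so far to the other. Continue the walk forever, and let $T_j$ be the number of crossings made while this interval has length $j$. From one end, the walk reaches the other end before enlarging the interval with probability $1/(j+1)$. By the strong Markov property the $T_j$ are independent, with $\Pr[T_j\ge a]=(j+1)^{-a}$. Hence
\[
\E\big[(3/2)^{r-1}\big]\le\prod_{j=1}^n\E\big[(3/2)^{T_j}\big]=\prod_{j=1}^n\frac{j}{j-1/2}\le\prod_{j=1}^n\frac{j+1}{j}=n+1 .
\]
If $w\notin H_s^k$, then $r-1\ge k-1$. Markov's inequality finishes the proof.
\end{proof}

A sequence whose walk does not oscillate can stop this clock. Our second clock gives only polynomial deadlines, but no sequence can stop it.

\begin{lemma}\label{polyclock}
For each $s\in\{s_1,\dots,s_7\}$ there is a context-free language $J_s$, finite along every sequence, with the following property. With probability $1-n^{-\omega(1)}$, every suffix of a uniformly chosen $w\in\Delta^n$ lies in $J_s^{\lceil n^{1/3}\rceil}$.
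\end{lemma}

\begin{proof}
Call the last block of a word in $D_{\pm s}$ its \emph{label}. Let $E_s$ consist of the products $u_1\cdots u_m$ of words of $D_s$ whose labels form a word of $D_{s_0}$. This language is prefix-free. It is context-free because it arises from $D_{s_0}$ by substituting $D_s\cap\Delta^*a$ for each block $a$. Define $E_{-s}$ in the same way, and let
\[
J_s=\{\eps\}\cup D_s\cup D_{-s}\cup E_s\cup E_{-s}.
\]
Every sequence has at most five prefixes in $J_s$, so $J_s$ is finite along every sequence.

Extend $w$ by an infinite sequence of independent uniform blocks. We show that each of the following holds with probability $1-n^{-\omega(1)}$.
\begin{enumerate}
\item Every suffix of $w$ is a product of $\lceil\log^2n\rceil$ words of $D_s^*\cup D_{-s}^*$.
\item Every factor of $w$ that lies in $D_s^*$ or $D_{-s}^*$ consists of at most $n^{0.55}$ words of $D_s$ or $D_{-s}$, respectively.
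\item Start at any position $i\le n$, and parse what follows into words of $D_s$ (or of $D_{-s}$). For every $m\le n^{0.55}$, the first $m$ labels form a product of at most $3n^{0.3}$ words of $D_{s_0}\cup\Delta$.
\end{enumerate}
The first statement is Lemma~\ref{logclock} applied to the reversed suffixes. The second follows from Hoeffding's inequality, since the number of words in such a factor $u$ is $|s(u)|$.

For the third, fix $i$, $m$, and the choice of $\pm s$. The parse exists almost surely and depends only on $s$. So the $s_0$-walk $h_0,\dots,h_m$ of the labels is a simple random walk. Cut the word of labels greedily from the left. At time $p<m$, take a word of $D_{s_0}$ if the walk exceeds $h_p$ at some time in $(p,m]$. Otherwise take a single block, which is then a step down.

If $a$ single blocks are taken, then $a+h_m$ words of $D_{s_0}$ are taken. A single block taken at time $p$ makes $m-p$ a high time of the reversed walk $(h_{m-j}-h_m)_{j\le m}$. Also, $h_m$ is at most the number of high times of the forward walk. By \eqref{high}, both $a$ and $h_m$ are at most $n^{0.3}$, except with probability $\exp(-\Omega(n^{0.025}))$. A union bound proves the third statement.

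When all three statements hold, every suffix of $w$ is a product of at most $3n^{0.3}\lceil\log^2n\rceil$ words of $J_s$. This number is less than $n^{1/3}$ for large $n$, and $\eps\in J_s$.
\end{proof}

\section{Algorithmic randomness via a single grammar}

Take $S$ from Theorem~\ref{solovay}, and take $\Gamma$ and $t$ as in Section~\ref{seclin}. These do not depend on the block length, which we now set to
\[
d=2^7+7(|\Gamma|+1)+1\ \ge\ t+8 .
\]

\begin{mydef}
A \emph{test} is a context-free language $N\subseteq\Delta^*$ such that
\[
W(\Delta^*\setminus N)=\sum_n\Pr_{w\in\Delta^n}[w\notin N]<\infty .
\]
A sequence \emph{passes} $N$ if all but finitely many of its prefixes in $\Delta^*$ lie in $N$.
\end{mydef}

We use the polynomial clock to force oscillation. Oscillation keeps the exponential clock running, and that clock forces richness.

\begin{lemma}\label{osc}
There are $2^7$ tests such that, if $X$ passes all of them, then the $s_i$-walk of $X$ oscillates for some $i\in\{1,\dots,7\}$.
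\end{lemma}

\begin{proof}
For $e=(e_1,\dots,e_7)\in\{-1,1\}^7$, let
\[
O_e=\bigcup_{i=1}^7\ \bigcup_{k\ge0}D_{e_is_i}^{\,k}\,J_{s_i}^{\,k}.
\]
This language is context-free. Choose $w\in\Delta^n$ uniformly, and let $k=\lceil n^{1/3}\rceil$. If the $e_is_i$-walk of $w$ reaches $k$, then $w$ has a prefix in $D_{e_is_i}^k$. So if $w\notin O_e$, then either the event in Lemma~\ref{polyclock} fails for some $s_i$, or seven independent walks all stay below $k$. By \eqref{max}, this has probability $O(n^{-7/6})$. Thus $O_e$ is a test.

Suppose that none of the seven walks of $X$ oscillates. Choose $e$ so that each $e_is_i$-walk is bounded above. For each $i$, the sequence $X$ then has a prefix in $D_{e_is_i}^k$ for only finitely many $k$, and each such prefix is unique. Since $J_{s_i}^k$ is finite along $X$, only finitely many prefixes of $X$ lie in $O_e$. So $X$ does not pass $O_e$.
\end{proof}

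\begin{lemma}\label{rich}
For each $s\in\{s_1,\dots,s_7\}$ there are $|\Gamma|+1$ tests such that every sequence that passes them and whose $s$-walk oscillates is rich.
\end{lemma}

\begin{proof}
Let $H=H_s^{40t}$ and
\[
F=\bigcup_{j\ge0}[0^j\#]\,H^j .
\]
Informally, an occurrence of a word is recent if the rest of the input lies in $F$. The occurrence is followed by a run of zeros, and the length of that run sets its expiry date.

The first test is $R=\Delta^*[\#\#]\,F$. For $b\in\Gamma$, the test $R_b$ is the union of three languages:
\begin{enumerate}
\item[(a)] the words whose text does not end in $\#v\#$ for any $v\in\Gamma^*$;
\item[(b)] $\bigcup_{v\in\Gamma^*}H^{|v|}\,[\#v\#]$;
\item[(c)] $\bigcup_{v\in\Gamma^*}\Delta^*\,[\#bv^R\#]\,F\,[\#v\#]$.
\end{enumerate}
So when the text ends in $\#v\#$, the test $R_b$ asks that the deadline for $v$ not have passed, or that $\#bv^R\#$ have occurred recently. All these languages are context-free. For example, (c) is $\Delta^*[\#b]\,A\,[\#]$, where $A$ is given by the rules $A\to[\gamma]A[\gamma]$ for $\gamma\in\Gamma$ and $A\to[\#]F[\#]$.

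We check that they are tests. Choose $w\in\Delta^n$ uniformly, with $n$ large, and let $j=\lfloor(\log n)/(4t)\rfloor$. Consider two events.
\begin{enumerate}
\item Every factor of $w$ lies in $H^j$.
\item Every word of $\Theta^{2j+3}$ occurs in the first half of the text of $w$.
\end{enumerate}
By Lemma~\ref{logclock}, the first fails with probability at most $(n+1)^3(2/3)^{40tj-1}=O(n^{-2})$. There are $O(\sqrt n)$ words in $\Theta^{2j+3}$, and the first half of the text has $\Omega(n/\log n)$ disjoint slots for them. So the second fails with probability $n^{-\omega(1)}$.

Assume that both events hold. Then $\#\#0^j\#$ occurs in the text and the remainder of $w$ is in $H^j$, so $w\in R$. If $w$ is not in (a), its text ends in some $\#v\#$. If $|v|\ge j$, then $w$ is in (b), because $\eps\in H$. If $|v|<j$, then $\#bv^R\#0^j\#$ has length at most $2j+3$ and occurs in the first half of the text. The factor between this occurrence and the final $\#v\#$ is in $H^j$, so $w$ is in (c). Thus $w\in R_b$, and $R$ and $R_b$ are tests.

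Now let $X$ pass these tests, and let its $s$-walk oscillate. Then $H$ is finite along $X$. So is $F$, since at most one word $0^j\#$ starts at any given position of the text. We prove by induction on $|v|$ that $\#v\#$ occurs infinitely often in the text of $X$, for every $v\in\Gamma^*$.

Each occurrence of $\#\#$ accounts for only finitely many prefixes in $R$. As $X$ passes $R$, there are infinitely many occurrences. Next, suppose that infinitely many prefixes have text ending in $\#v\#$, and let $b\in\Gamma$. None of these prefixes is in (a), and only finitely many are in (b). So infinitely many are in (c), with this same $v$. Each occurrence of $\#bv^R\#$ accounts for only finitely many of them, so $\#bv^R\#$ occurs infinitely often. Every word of length $|v|+1$ is obtained in this way from a word of length $|v|$, which completes the induction.
\end{proof}

We can now prove the main theorem.

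\begin{theorem}\label{main}
There is a context-free language $L\subseteq\zo^*$ with $W(\zo^*\setminus L)<\infty$ such that, for every $X\in\zo^\infty$, the following are equivalent.
\begin{enumerate}
\item $X$ is Martin-L\"of random.
\item All but finitely many prefixes of $X$ lie in $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{sim}, $W(\hat S)\le W(S)<\infty$ and $\Delta^*\setminus\hat S$ is a test. Together with the tests of Lemmas~\ref{osc} and~\ref{rich}, this makes exactly $d$ tests $N_0,\dots,N_{d-1}$. Let
\[
L=\bigcup_{i<d}N_i\,\zo^i .
\]
A string of $dn+i$ bits, with $i<d$, lies in $L$ exactly when its first $n$ blocks form a word of $N_i$. Hence $W(\zo^*\setminus L)=\sum_iW(\Delta^*\setminus N_i)<\infty$, and (2) holds exactly when $X$ passes every $N_i$.

The complement of $L$ is decidable, so (1) implies (2) by Theorem~\ref{solovay}. Conversely, assume (2). By Lemma~\ref{osc}, one of the seven walks of $X$ oscillates. By Lemma~\ref{rich}, $X$ is rich. Therefore $\hit_S(X)=\hit_{\hat S}(X)<\infty$, and $X$ is random by the choice of $S$.
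\end{proof}

\section{Lower bounds via strong algorithmic dimension}

In this section we show that Theorems~\ref{linear} and~\ref{main} fail for unambiguous grammars, and fail for grammars that generate the YES-set.

For $A\subseteq\zo^*$ of finite weight, let $A_x=\{v\mid xv\in A\}$ and
\[
M_A(x)=|\{w\in A\mid w\text{ is a proper prefix of }x\}|+W(A_x).
\]
This is the conditional expectation of $\hit_A$ given the prefix $x$, so it is a martingale. If it is bounded along $X$, then $\hit_A(X)<\infty$. If $A$ is decidable and $W(A)$ is a computable real, then $M_A$ is computable.

\begin{observation}\label{unamb}
If $W(A)<\infty$ and the complement of $A$ has an unambiguous grammar, then $M_A$ is computable.
\end{observation}

\begin{proof}
The generating function of an unambiguous context-free language is algebraic over $\mathbb Q(z)$ \cite{CS}. Subtracting it from $1/(1-2z)$, we see that $f(z)=\sum_{w\in A}z^{|w|}$ is algebraic. Take a nonzero $P\in\mathbb Q[z,y]$, not divisible by $1-2z$, with $P(z,f(z))=0$. Letting $z$ increase to $1/2$ shows that $W(A)$ is a root of the nonzero polynomial $P(1/2,y)$. So $W(A)$ is computable.
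\end{proof}

This argument does not apply to a context-free YES-set, whose grammar may be ambiguous. We show instead that the late YES answers cannot be concentrated on the extensions of a few strings. For an arbitrary decidable set, the factor $G(x)$ in the next lemma might have to be of order $2^{|x|}$.

\begin{lemma}\label{tail}
Let $A$ be context-free with $W(A)<\infty$, and let $\delta>0$. There are a decidable set $U$ of finite weight and a computable function $G:\zo^*\to\mathbb N$ with the following properties, where $\tau(m)=W(\{u\in U\mid |u|\ge m\})$.
\begin{enumerate}
\item The average of $G$ over $\zo^n$ is $O(2^{\delta n})$.
\item For all $x\in\zo^*$ and $m\ge1$,
\[
W\big(\{v\in A_x\mid |v|\ge2^{|x|}m\}\big)\le G(x)\,\tau(m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The case $A\subseteq\{\eps\}$ is trivial. Otherwise take a grammar for $A\setminus\{\eps\}$ in Chomsky normal form, without useless variables. Let $U$ be the set of strings derivable from some variable. The language $V$ of any variable satisfies $pVq\subseteq A$ for some strings $p,q$, so $W(U)<\infty$. Let $B$ be a finite set containing one string derivable from each variable, and let $\beta$ be the greatest length of a string in $B$.

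Let $|x|=n>3\beta$. A \emph{splitting} of $x$ is a tuple $(p,y,q,b)$ with $x=pyq$, $n/3<|y|\le2n/3$, and $b\in B$. Both $y$ and $pbq$ are shorter than $x$. We claim that
\begin{equation}\label{split}
U_x\subseteq\bigcup_{(p,y,q,b)}U_y\,U_{pbq},
\end{equation}
where the union is over the splittings of $x$.

To see this, take a parse tree for $xv\in U$. Descend from the root, always moving to a child that covers at least half of the letters of $x$ covered by its parent. Stop at the first node that covers at most $2n/3$ letters of $x$. These letters form a factor $y$, with $x=pyq$ and $|y|>n/3$. The node derives $yv_1$, where $v=v_1v_2$ and $v_1=\eps$ unless $q=\eps$. Thus $v_1\in U_y$. Replacing the subtree at this node by one that derives a string $b\in B$ shows that $v_2\in U_{pbq}$. This proves \eqref{split}.

Fix a large integer $\ell\ge3\beta$, and define
\[
G_0(x)=
\begin{cases}
\lfloor W(U_x)\rfloor+1&\text{if }|x|\le\ell,\\[2pt]
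2\sum_{(p,y,q,b)}G_0(y)\,G_0(pbq)&\text{if }|x|>\ell .
\end{cases}
\]
The first case is a finite table, so $G_0$ is computable. By \eqref{split} and induction, $W(U_x)\le G_0(x)$. We take $G=2^\ell G_0$.

For (2), fix $m$ and let $T(x)$ be the weight of $\{v\in U_x\mid |v|\ge2^{|x|}m\}$. It suffices to prove $T(x)\le2^\ell G_0(x)\tau(m)$. If $|x|\le\ell$, then $T(x)\le2^{|x|}\tau(m)$, which is enough. Let $|x|>\ell$. If $|v_1v_2|\ge2^{|x|}m$, then $|v_1|\ge2^{|y|}m$ or $|v_2|\ge2^{|pbq|}m$. So \eqref{split} and induction give
\[
T(x)\le\sum_{(p,y,q,b)}\big(T(y)\,G_0(pbq)+G_0(y)\,T(pbq)\big)\le2^\ell G_0(x)\,\tau(m).
\]

For (1), let $a_n$ be the average of $G_0$ over $\zo^n$. The average of $W(U_x)$ over $\zo^n$ is $\tau(n)$, so $a_n\le W(U)+1$ for $n\le\ell$. Let $n>\ell$. There are at most $|B|n^2$ choices of $|p|$, $|y|$, and $b$. For each choice, $y$ and $pq$ are independent when $x$ is uniform, and the average of $G_0(pbq)$ is at most $2^\beta a_{|pbq|}$. Hence
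\[
a_n\le2^{\beta+1}|B|\,n^2\max\{a_ja_{j'}\mid n/3\le j,j'<n,\ j+j'\le n+\beta\}.
\]
We claim that, for large enough $\ell$, we have $\log a_n\le\delta n-\sqrt n$ for all $n\ge\ell/3$. This is clear when $\ell/3\le n\le\ell$. For $n>\ell$, induction gives
\[
\log a_n\le\log(2^{\beta+1}|B|n^2)+\delta(n+\beta)-2\sqrt{n/3}\le\delta n-\sqrt n,
\]
because $2/\sqrt3>1$ and $\ell$ is large.
\end{proof}

\begin{theorem}\label{lower}
There is a computably random sequence $X$ with $\Dim(X)=0$ such that $\hit_A(X)<\infty$ whenever $W(A)<\infty$ and either
\begin{enumerate}
\item $A$ is context-free, or
\item the complement of $A$ has an unambiguous context-free grammar.
\end{enumerate}
\end{theorem}

\begin{proof}
By taking finite unions, choose context-free languages $\emptyset=L_0\subseteq L_1\subseteq\cdots$ of finite weight such that every context-free language of finite weight is contained in one of them. Let $f_0,f_1,\dots$ list the computable martingales. These lists need not be effective. By Observation~\ref{unamb}, it suffices to build $X$ with $\Dim(X)=0$ along which every $M_{L_i}$ and every $f_i$ is bounded.

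For $e\ge1$, apply Lemma~\ref{tail} to $L_e$ with $\delta=1/(4e)$, obtaining $U_e$, $G_e$, and $\tau_e$. Let
\[
g_e(x)=\sum_{n\ge0}2^{-n/(2e)}\,\E\big[G_e(Z\uh n)\ \big|\ x\sqsubseteq Z\big].
\]
The $n$th term is $O(2^{|x|}2^{-n/(4e)})$, so $g_e$ is a computable martingale. The term $n=|x|$ shows that
\begin{equation}\label{Gg}
G_e(x)\le2^{|x|/(2e)}g_e(x).
\end{equation}

We choose integers $0=n_0<n_1<\cdots$ as we go, and set
\[
\Phi_i=M_{L_i}+f_i+g_{i+1},\qquad Q_e=\sum_{i=0}^e2^{-2n_i}\Phi_i,\qquad C=\Phi_0(\eps)+8 .
\]
Stage $e$ extends $X\uh n_e$ to $X\uh n_{e+1}$. For $e\ge1$, once $X\uh n_{e-1}$ is known, take $n_e$ so large that:
\begin{enumerate}
\item[(a)] $\Phi_e(\eps)\le2^{n_e-e}$;
\item[(b)] $4C\,2^{2n_{e-1}}\,2^{-n/(2e)}\le(n+1)^{-2}$ for all $n\ge n_e$;
\item[(c)] $n_e\ge e\,c_e$. Here $c_e$ is the length of a self-delimiting description of $e$, of $n_0,\dots,n_{e-1}$, of $X\uh n_{e-1}$, of programs for $L_i$, $f_i$, $g_{i+1}$ with $0\le i\le e$, and of programs for $U_i$ and the integers $\lfloor W(U_i)\rfloor$ with $1\le i\le e$.
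\end{enumerate}

Given $x=X\uh n$ with $n_e\le n<n_{e+1}$, we compute rational estimates of $Q_e(x0)$ and $Q_e(x1)$ as follows. We estimate the part that comes from the $f_i$ and $g_{i+1}$ to within $(n+1)^{-2}$. For $e=0$ there is nothing else. For $e\ge1$, let $k=\lceil n/e\rceil$, and use the integer $\lceil2^kW(U_e)\rceil$ as advice to find the least $m\ge1$ with
\[
W(\{u\in U_e\mid|u|<m\})>\big(\lceil2^kW(U_e)\rceil-1\big)2^{-k}.
\]
Then $\tau_e(m)\le2^{-k}$. In each $M_{L_i}(xb)$, count only the continuations of length less than $2^{n+1}m$. The next bit of $X$ is the bit $b$ with the smaller estimate, with ties going to 0.

We claim that, for $n_e\le n\le n_{e+1}$,
\begin{equation}\label{inv}
Q_e(X\uh n)\le\Phi_0(\eps)+\sum_{i=1}^e2^{-i}+\sum_{j=1}^n\frac4{j^2}\le C .
\end{equation}
Passing from $Q_{e-1}$ to $Q_e$ at $n=n_e$ adds at most $2^{-2n_e}2^{n_e}\Phi_e(\eps)\le2^{-e}$, by (a). Now suppose that \eqref{inv} holds at $x=X\uh n$, where $n<n_{e+1}$. If $e\ge1$, then $g_e$ is a summand of $\Phi_{e-1}$, so $g_e(xb)\le2g_e(x)\le2C\,2^{2n_{e-1}}$. We have $L_i\subseteq L_e$ for $i\le e$, and $\sum_{i\ge1}2^{-2n_i}\le1$. So by Lemma~\ref{tail}, \eqref{Gg}, and (b), the omitted continuations contribute at most
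\[
G_e(xb)\,2^{-n/e}\le4C\,2^{2n_{e-1}}\,2^{-n/(2e)}\le(n+1)^{-2}
\]
to $Q_e(xb)$. Thus, at every stage, both estimates are accurate to within $2(n+1)^{-2}$. Since $Q_e$ is a martingale, the chosen bit satisfies $Q_e(xb)\le Q_e(x)+4(n+1)^{-2}$. This proves \eqref{inv}, and so every $\Phi_i$ is bounded along $X$.

Finally, let $e\ge2$ and $n_e\le n\le n_{e+1}$. We can compute $X\uh n$ from the description in (c), the numbers $n_e$ and $n$, and the advice used in stages $e-1$ and $e$. The integer $\lceil2^kW(U_i)\rceil$ determines $\lceil2^{k'}W(U_i)\rceil$ for all $k'\le k$. It can be specified with $k+1$ bits once $\lfloor W(U_i)\rfloor$ is known. So it suffices to supply two such integers, with $k=\lceil n/(e-1)\rceil$. Using (c), we obtain
\[
K(X\uh n)\le c_e+\frac{2n}{e-1}+O(\log n)\le\frac{3n}{e-1}+O(\log n),
\]
where the implied constants do not depend on $e$. Hence $\Dim(X)=0$.
\end{proof}

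Since the measure condition implies finite weight, we have the following.

\begin{corollary}
There is a sequence $X$ with $\Dim(X)=0$, and hence nonrandom, that no learning function with a context-free YES-set or an unambiguous context-free NO-set uniformly weakly detects to be patterned. Moreover, every language $L$ with the properties in Theorem~\ref{main} is inherently ambiguous, and its complement is not context-free.
\end{corollary}

The same sequence shows that Theorem~\ref{linear} has no counterpart for the dimension theorems of \cite{LM}, which measure the frequency of YES answers. This is to be expected from Migunov's characterization of computable dimension by learning functions \cite{Mig}. Let a computable learning function satisfy the measure condition, and let $\delta>0$ be rational. The strings $w$ along which it gives at least $\delta|w|$ YES answers form a decidable set. Its members of length $n$ have total weight at most $2^{-\delta n}$, so its weight is computable. As $X$ is computably random, only finitely many prefixes of $X$ lie in this set. The YES answers therefore have density zero along $X$, although $\Dim(X)=0$.

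\end{document}
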